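# THE WIDTH OF CONTINUOUS LEARNING OF PREDICTIVE REALIZATIONS FROM HANKEL BLOCKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A sequence function of Hankel rank $r$ has a linear recurrent realization with $r$ states. We determine how many states are needed to learn all such functions by one procedure that depends continuously on the data. For complex scores over an alphabet of $s$ symbols, the answer is exactly $r+(s-1)\binom r2$. At this width, gradient flow on a convex quadratic reaches an exact realization from every initialization. With one state fewer, every continuous procedure misses an entire predictive direction of some target at every training time, whatever its loss, optimizer or parameterization. Restarts and additional states can be exchanged one for one. For real scores, the same formula is asymptotically exact and always correct within a factor of two. The results extend to matrix-valued scores, and show that linear systems of order $r$ with $q$ inputs and $q'$ outputs need exactly $r\min(q,q')$ states. We also prove an average-case bound: a narrow learner must be highly sensitive to its data or incur constant error on a random target.

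## 1 INTRODUCTION

Recurrent models are usually trained with more hidden states than the task requires. For linear recurrences, the number required to represent a task is its Hankel rank, so any further states serve only the training process. Anonymous (2027) gives a clear instance. One full-rank initialization of their triangular gradient scheme works for every admissible target, but the scheme has one hidden coordinate for each observed prefix and removes the surplus only after training. A prefix table that serves all targets of rank $r$ has exponentially many rows. How much of this surplus would a better loss or optimizer remove, and how much is unavoidable?

Minimal realizations can be recovered from finite Hankel blocks by rank factorization (Berstel & Reutenauer, 2011; Balle et al., 2012). Analyses of gradient descent for linear recurrences treat particular losses and initializations (Hardt et al., 2018; Cohen-Karlik et al., 2023). Topological lower bounds apply to whole classes of algorithms. They have been used for root finding (Smale, 1987), continuous parameter selection (DeVore et al., 1989), and gradient flow (Yarotsky, 2024). The last two concern models with fewer parameters than the dimension of the target family. Here every width under discussion can already represent every target.

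The closest result is due to Hazewinkel (1977), building on joint work with Kalman. Minimal linear systems have a continuous canonical form exactly when they have one input or one output. The obstruction is the nontriviality of the bundle of state spaces, and we use the same bundle. That theorem decides, for a one-symbol alphabet, whether width $r$ suffices. We determine the least sufficient width for any alphabet. The relevant moduli spaces for several symbols were studied by Sontag (1987) and Reineke (2005), and our excess width is the top degree in Reineke's computation of their cohomology. Our treatment of real targets follows an idea that Astey (1980) and Davis (1984) used for immersions of projective spaces: a generalized cohomology theory can detect an obstruction whose coefficient is even but not too divisible by two.

There are four contributions. **First**, we show that $r+(s-1)\binom r2$ fixed linear combinations of prefixes are complete for all rank-$r$ targets of bounded growth, which makes training convex at that width. **Second**, we prove a matching lower bound for complex targets, together with the exact exchange rate between width and restarts. **Third**, we prove that the formula is asymptotically exact for real targets, through a Borsuk–Ulam theorem for products of spheres. **Fourth**, we derive worst-case and average-case consequences for training.

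## 2 TARGETS, STATE MAPS, AND CONTINUOUS WIDTH

Let $\mathbb K$ be $\mathbb R$ or $\mathbb C$, and let $\mathcal A=\{0,\dots,s-1\}$ with $s\ge1$. A target is a function $f:\mathcal A^*\to\mathbb K^{q\times q'}$. Scalar scores have $q=q'=1$, and linear time-invariant systems have $s=1$. Transposing scores and reversing words exchanges $q$ and $q'$, so we assume $q\le q'$.

A realization of width $d$ consists of $\alpha\in\mathbb K^{q\times d}$, $A_x\in\mathbb K^{d\times d}$ and $c\in\mathbb K^{d\times q'}$ such that $f(w)=\alpha A_wc$ for all $w$. Here $A_{x_1\cdots x_L}=A_{x_1}\cdots A_{x_L}$. The least width is the Hankel rank. Let $\mathcal T_r$ be the set of targets of rank exactly $r\ge1$.

Let $\mathsf H=(f(uv))$ and $\mathsf H_x=(f(uxv))$, where $u$ and $v$ range over the words shorter than $r$. Write $m$ for the number of rows. A minimal realization $(\beta,B_x,\omega)$ gives
$$\mathsf H=PO,\qquad \mathsf H_x=PB_xO,$$
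where the prefix matrix $P=(\beta B_u)_u$ and the suffix matrix $O=(B_v\omega)_v$ both have rank $r$.

We topologize $\mathcal T_r$ by the entries of these blocks. Near any target, inverting a fixed $r\times r$ submatrix of $\mathsf H$ gives a minimal realization that is continuous in the entries. Hence every score is continuous on $\mathcal T_r$. So is the *growth rate* $\rho(f)$, defined as the square root of the spectral radius of $X\mapsto\sum_xB_x^*XB_x$.

**Definition 1 (Continuous width).** The number $\mathrm w_{\mathbb K}$ is the least $d$ for which some continuous map assigns to every $f\in\mathcal T_r$ a realization of $f$ of width $d$.

The results are expressed through
$$D=(q-1)r+(s-1)\binom r2 .$$

The lower bounds concern the hidden states alone. A *state map* of width $d$ is a continuous map $W$ from a subset of $\mathcal T_r$ to $\mathbb K^{m\times d}$. Its rows may be free parameters, or they may be the recurrent states $\alpha A_u$. We call $W$ *degenerate* at $f$ if $\operatorname{rank}(W^*\mathsf H)<r$. In that case some unit vector $v\in\operatorname{col}(\mathsf H)$ has $v^*W=0$, so every decoder $C$ satisfies
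$$\|\mathsf H-WC\|_{\rm op}\ge\|v^*\mathsf H\|\ge\sigma_r(\mathsf H).\tag{1}$$

**Definition 2 (Obstructed width).** A width $d$ is obstructed if there is a compact $\mathcal K\subset\mathcal T_r$ such that every state map of width $d$ on $\mathcal K$ is degenerate somewhere.

By (1), an obstructed width is smaller than $\mathrm w_{\mathbb K}$. All the sets $\mathcal K$ used below are explicit and can be given arbitrarily small growth rate.

## 3 CONVEX FORMATION AT WIDTH $r+D$

For scalar scores, a table of individual prefixes that is complete for every target must contain every word shorter than $r$. Indeed, the indicator of a word of length $r-1$ has rank $r$ and only $r$ nonzero Hankel rows. Linear combinations of prefixes are far more economical. Let $\Delta_\tau$ be the diagonal matrix that multiplies the rows of prefix $u$ by $\tau^{|u|}$.

**Theorem 3 (Universal prefix sketches).** *Let $d_1,\dots,d_k\ge r$ satisfy $\sum_i(d_i-r+1)>D$. For almost every choice of $S_i\in\mathbb K^{d_i\times m}$, there is $\rho_0>0$ with the following property. Whenever $f\in\mathcal T_r$, $\tau>0$ and $\tau\rho(f)\le\rho_0$, at least one matrix $S_i\Delta_\tau\mathsf H$ has rank $r$.*

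Let $\mathsf H_{\epsilon\cdot}$ and $\mathsf H_{\cdot\epsilon}$ be the block row and block column of the empty word. For $S\in\mathbb K^{d\times m}$, define
$$\mathcal L_S=\tfrac12\|\alpha S\mathsf H-\mathsf H_{\epsilon\cdot}\|_{\rm F}^2+\tfrac12\sum_x\|A_xS\mathsf H-S\mathsf H_x\|_{\rm F}^2+\tfrac12\|c-S\mathsf H_{\cdot\epsilon}\|_{\rm F}^2 .$$
This is a local loss of the kind used by Balle et al. (2012). Because the projection is not learned, it is a convex quadratic.

**Corollary 4 (Exact formation from every initialization).** *If $S\mathsf H$ has rank $r$, gradient flow on $\mathcal L_S$ converges from every initialization to a realization of $f$, and*
$$\mathcal L_S(t)\le e^{-2\min\{1,\sigma_r(S\mathsf H)^2\}t}\,\mathcal L_S(0).$$
*For each $R<\infty$, one matrix $S$ with $r+D$ rows serves all $f\in\mathcal T_r$ with $\rho(f)\le R$, and convergence is uniform on compact sets of such targets. Moreover, $\mathrm w_{\mathbb K}\le r+D$.*

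For scalar scores on two symbols, this reduces the width from $2^r-1$ to $r(r+1)/2$.

## 4 THE EXACT WIDTH FOR COMPLEX TARGETS

A rank-two example shows the source of the obstruction. For a real unit vector $\xi\in\mathbb R^s$, take $\beta=\omega^\top=(1,0)$ and $B_x=\begin{pmatrix}0&\xi_x\\ \xi_x&0\end{pmatrix}$. Then $\mathsf H=\operatorname{diag}(1,\xi\xi^\top)$. The vectors $\xi$ and $-\xi$ define the same target, so $\xi\mapsto(0,\xi^\top)W$ is odd. By the Borsuk–Ulam theorem, a real state map of width less than $s$ is degenerate somewhere, although both nonzero singular values equal one. In general, each state carries such an ambiguity, and the ambiguities accumulate.

**Theorem 5 (Exact width and exchange with restarts).** *Let $\mathbb K=\mathbb C$. There is a compact $\mathcal K\subset\mathcal T_r$ such that, for all $d_1,\dots,d_k\ge r$, the following are equivalent.*

- *(i) $\sum_i(d_i-r+1)>D$.*
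- *(ii) $\mathcal T_r$ is covered by $k$ open sets, the $i$th carrying a continuous choice of realizations of width $d_i$.*
- *(iii) $\mathcal K$ is covered by $k$ open sets, the $i$th carrying a nowhere degenerate state map of width $d_i$.*

*In particular, every width below $r+D$ is obstructed, and*
$$\mathrm w_{\mathbb C}=qr+(s-1)\binom r2 .$$

Thus one additional state is worth exactly one additional run of minimal width. Without overparameterization, $D+1$ runs are necessary and sufficient.

## 5 REAL TARGETS

Over the reals, the proof of Theorem 5 sees its obstruction only modulo two, where it can vanish. This argument still gives the following bounds.

**Proposition 6 (Bounds from parity).** *Let $\mathbb K=\mathbb R$.*

- *(i) If $s=1$, every width below $qr$ is obstructed, so $\mathrm w_{\mathbb R}=qr$.*
- *(ii) If $s\ge2$, every width below $r+(q-1)\lceil r/2\rceil+(s-1)\lfloor r^2/4\rfloor$ is obstructed. Hence $r+D/2\le\mathrm w_{\mathbb R}\le r+D$.*
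- *(iii) If $q=1$, $r=3$ and $s\in\{2,4,8\}$, then $\mathrm w_{\mathbb R}=2s+1<3s=\mathrm w_{\mathbb C}$.*

Part (i) contains Hazewinkel's criterion and shows that the block companion form has optimal size. Part (ii) gives $\mathrm w_{\mathbb R}=s+1$ for scalar targets of rank two, so the width used by Anonymous (2027) is optimal in that case. Part (iii) comes from the real division algebras and shows that the complex formula cannot hold exactly. The discrepancy is nevertheless of lower order.

**Theorem 7 (Asymptotically exact real width).** *For every $n\ge1$ there is a constant $C_n$ such that, for $\mathbb K=\mathbb R$, $s\ge2$ and $r\ge n+1$, every width below*
$$\binom{n+1}2(s-1)\Big\lfloor\frac r{n+1}\Big\rfloor^2-C_n\log(sr)$$
*is obstructed. Consequently, for fixed $q$,*
$$\mathrm w_{\mathbb R}=(1-o(1))\Big(qr+(s-1)\binom r2\Big)\qquad\text{as } r+s\to\infty\text{ with } r,s\ge2.$$
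*For fixed $q$ and $r$, the difference $\mathrm w_{\mathbb C}-\mathrm w_{\mathbb R}$ is $O(\log s)$.*

## 6 CONSEQUENCES FOR TRAINING

### 6.1 FAILURE BELOW THE THRESHOLD

A *continuous training rule* produces at each time $t$ a state map $W_t$ and a decoder $C_t$. Any iteration whose initialization, updates and output are continuous in the parameters and the data is such a rule. Examples include gradient descent on a smooth loss, momentum, Adam and stop-gradient schemes. Their stochastic versions are included once the random seed is fixed. So is any continuous network that maps data to weights. Set $\operatorname{err}_t(f)=\|\mathsf H-W_tC_t\|_{\rm op}/\sigma_r(\mathsf H)$.

**Corollary 8 (No universal initialization).** *Let $d$ be obstructed on $\mathcal K$, and consider a continuous training rule of width $d$.*

- *(i) At every time $t$, some $f\in\mathcal K$ has $\operatorname{err}_t(f)\ge1$.*
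- *(ii) Suppose a loss $\ell_t(f)$ is continuous in $f$ and nonincreasing in $t$, and that $\ell_t(f)<\varepsilon_0$ implies $\operatorname{err}_t(f)<1$ on $\mathcal K$. Then a single $f\in\mathcal K$ has $\ell_t(f)\ge\varepsilon_0$ for all $t$.*

### 6.2 TYPICAL TARGETS

The failing targets in Corollary 8 may be rare. The next result shows that only a sensitive learner can make failure rare.

**Theorem 9 (Width and sensitivity).** *Let $s\ge2$, $r\ge12$ and $N=s\lfloor r/12\rfloor^2$. There is a set $\mathcal U$ of $N$ words of equal length with the following properties.*

- *(i) For each unit $\xi\in\mathbb R^{\mathcal U}$, the scalar target defined by $f_\xi(uv)=\xi_u\xi_v$ for $u,v\in\mathcal U$, and zero elsewhere, has rank at most $r$.*
- *(ii) Let $W,C^\top\in\mathbb R^{N\times d}$ be Lipschitz functions of $f_\xi$, and let $\xi$ be uniform on the sphere. Define*
$$\Lambda_W^2=\mathbb E\Big(\|W\|_{\rm op}+\sup_{\eta\perp\xi,\ \|\eta\|=1}\|\partial_\eta W\|_{\rm op}\Big)^2,$$
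*and define $\Lambda_C$ likewise. Then*
$$\mathbb E\,\|\xi\xi^\top-WC\|_{\rm op}\ \ge\ 1-\frac{d\,\Lambda_W\Lambda_C}{N-1}.$$
- *(iii) For every $d\le N$, some such pair has $\Lambda_W\Lambda_C\le4N/d$ and expected error at most $\sqrt{2/d}$.*

A learner of bounded sensitivity therefore needs width $\Omega(sr^2)$ to achieve average relative error one half.

## 7 LIMITATIONS

The lower bounds concern linear recurrent students and continuous procedures. A discontinuous step, such as pivoting or choosing singular vectors, can attain width $r$. Almost-sure convergence from a random initialization for each fixed target is also not excluded. We do not bound the conditioning of the sketches in Theorem 3, so Corollary 4 is not a polynomial-time guarantee. The constants $C_n$ are not explicit, and the exact real width remains open in general.

## A PROOFS FOR CONVEX FORMATION

Call a pair $(\beta,\{B_x\})$ of width $r$ *isometric* if $\beta^*\beta+\sum_xB_x^*B_x=I$. Let $\mathcal N$ be the set of isometric pairs in which every $B_x$ is strictly upper triangular. For such a pair, products of length $r$ vanish, and iterating the isometry identity gives $P^*P=I$.

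**Lemma 10 (Reduction to nilpotent pairs).** *Suppose that, for every pair in $\mathcal N$, some $S_iP$ has rank $r$. Then $(S_1,\dots,S_k)$ has the property in Theorem 3.*

*Proof.* The realization $(\beta,\tau B_x,\omega)$ is minimal, with growth rate $\tau\rho(f)$ and prefix matrix $\Delta_\tau P$. Also $\operatorname{rank}(S_i\Delta_\tau\mathsf H)=\operatorname{rank}(S_i\Delta_\tau P)$. It therefore suffices to treat $\tau=1$.

Suppose that $\rho(f_j)\to0$ and that every $S_iP$ is rank deficient for each $f_j$. When $\rho(f_j)<1$, the matrix $G=\sum_{u\in\mathcal A^*}(\beta B_u)^*\beta B_u$ is finite and positive definite. It satisfies $G=\beta^*\beta+\sum_xB_x^*GB_x$, so the similar pair $(\beta G^{-1/2},G^{1/2}B_xG^{-1/2})$ is isometric. Similarity preserves the ranks of the $S_iP$.

Isometric pairs form a compact set, so a subsequence converges. At the limit every $S_iP$ is rank deficient, and $X\mapsto\sum_xB_x^*XB_x$ has spectral radius zero. Applying a high power of this map to $I$ shows that all long products $B_w$ vanish. The subspaces $\{z:B_wz=0\text{ whenever }|w|=j\}$ therefore increase to $\mathbb K^r$. An orthonormal basis adapted to this chain puts the limit pair in $\mathcal N$, a contradiction. □

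*Proof of Theorem 3.* Let $\kappa=\dim_{\mathbb R}\mathbb K$. Stack $\beta,B_0,\dots,B_{s-1}$ vertically. For a pair in $\mathcal N$, column $j$ is a unit vector in a coordinate subspace of dimension $q+s(j-1)$. It is orthogonal to the previous $j-1$ columns, which lie in the same subspace. Hence the semialgebraic set $\mathcal N$ has real dimension
$$\sum_{j=1}^r\big[\kappa\big(q+(s-1)(j-1)\big)-1\big]=\kappa D+(\kappa-1)r .$$

Let $\mathcal S$ be the space of tuples $(S_i)$. Let $\mathcal Z\subset\mathcal N\times\mathcal S$ be the set on which all $S_iP$ are rank deficient. For a fixed pair, the linear map $S_i\mapsto S_iP$ is onto $\mathbb K^{d_i\times r}$, where the rank-deficient matrices have real codimension $\kappa(d_i-r+1)$. Thus
$$\dim\mathcal Z\le\dim\mathcal S+(\kappa-1)r+\kappa\Big(D-\sum_i(d_i-r+1)\Big)<\dim\mathcal S+(\kappa-1)r .$$

Diagonal unitary matrices $g$ over $\mathbb K$ act on $\mathcal N$ by $(\beta,B_x)\mapsto(\beta g,g^*B_xg)$. This replaces $P$ by $Pg$, so the action is free and preserves $\mathcal Z$. Every nonempty fiber of $\mathcal Z\to\mathcal S$ therefore has dimension at least $(\kappa-1)r$. The image has dimension less than $\dim\mathcal S$, and Lemma 10 applies outside it. □

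*Proof of Corollary 4.* Put $Z=SP$, which has full column rank. Since $O$ has full row rank, $\mathcal L_S=0$ is equivalent to
$$\alpha Z=\beta,\qquad A_xZ=ZB_x,\qquad c=Z\omega .$$
These equations are solvable, and every solution satisfies $\alpha A_wc=\alpha ZB_w\omega=f(w)$.

Under gradient flow, each residual $Y$ involving $\alpha$ or $A_x$ obeys $\dot Y=-Y(S\mathsf H)^*(S\mathsf H)$. Its rows lie in the row space of $S\mathsf H$, so it decays at rate at least $\sigma_r(S\mathsf H)^2$. The last residual decays at rate one. The parameter velocities are therefore integrable, and the limit has zero loss.

For bounded growth, apply Theorem 3 with $k=1$ and take $S=S_1\Delta_\tau$, where $\tau=\rho_0/(1+R)$. Uniformity follows from continuity of $\sigma_r(S\mathsf H)$. For all of $\mathcal T_r$, take $\tau=\rho_0/(1+\rho(f))$ and the solution
$$\alpha=\mathsf H_{\epsilon\cdot}(S\mathsf H)^\dagger,\qquad A_x=S\mathsf H_x(S\mathsf H)^\dagger,\qquad c=S\mathsf H_{\cdot\epsilon}.\tag{2}$$
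It is continuous because the pseudoinverse is continuous at constant rank. □

## B PROOFS FOR THE EXACT WIDTH

### B.1 THE TEST FAMILIES

Partition $\{1,\dots,r\}$ into consecutive blocks $I_0,\dots,I_n$, of which only $I_0$ may be empty. If $s=1$, we use only singleton blocks. Define a realization as follows.

- Set $B_0=\operatorname{diag}(1,\dots,r)$.
- For $x\ge1$, let $B_x$ be Hermitian, with all entries inside the diagonal blocks equal to one.
- Let the columns of $\beta$ indexed by $I_0$ consist of ones.
- Let $\omega$ be $\beta^*$, padded with zero columns.

For $k\ge1$, collect into a vector $\zeta_k$ the columns of $\beta$ indexed by $I_k$, together with the entries $(B_x)_{ij}$ for which $x\ge1$, $j\in I_k$, and $i$ lies in an earlier block. Require $\|\zeta_k\|=1$. Then $\zeta=(\zeta_1,\dots,\zeta_n)$ ranges over a product of spheres $M$ and determines a target $f_\zeta$.

**Lemma 11 (Constant rank).** *Every $f_\zeta$ has rank $r$.*

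*Proof.* The span of the rows of all $\beta B_u$ is invariant under $B_0$, so it is spanned by coordinate vectors. It contains $e_j^\top$ whenever column $j$ of $\beta$ is nonzero. If it contains $e_i^\top$ and $(B_x)_{ij}\ne0$, it contains $e_j^\top$. Thus it contains a whole block as soon as it contains one member. Since each $\zeta_k\ne0$, induction on $k$ shows that it is the whole space. The $B_x$ are Hermitian, so the columns of the $B_v\omega$ also span. The realization is therefore minimal. □

Let $\mathcal K=\{f_\zeta:\zeta\in M\}$. Multiplying all $B_x$ by a small positive constant makes the growth rate small and affects none of the arguments.

Let $T$ be the group of diagonal matrices $g$ that equal $1$ on $I_0$ and a unit scalar $g_k\in\mathbb K$ on $I_k$. It acts on $M$ by $(\beta,B_x)\mapsto(\beta g,g^*B_xg)$. The action fixes $f_\zeta$ and sends $P$ to $Pg$, so it is free. Over $X=M/T$, the spaces $\operatorname{col}(\mathsf H)=\operatorname{col}(P)$ form a vector bundle $\mathcal E$ of rank $r$. Wherever a state map $W$ is nondegenerate, $W^*$ embeds $\mathcal E$ in the trivial bundle $\mathbb K^d$.

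### B.2 A POSITIVE FUNCTIONAL

For integers $a\ge1$ and $b\ge0$, define
$$p_k=y_k^a\prod_{1\le i<k}(y_k-y_i)^b,\qquad J_{a,b}=(p_1,\dots,p_n)\subset\mathbb Z[y_1,\dots,y_n].$$
Expand $1/p_k=y_k^{-\deg p_k}\prod_{i<k}(1-y_i/y_k)^{-b}$ in powers of the ratios $y_i/y_k$. With CT denoting the constant term, set
$$\lambda_{a,b}(F)=\operatorname{CT}\Big(F\prod_{k=1}^n\frac{y_k}{p_k}\Big).$$

**Lemma 12 (Positivity).** *The functional $\lambda_{a,b}$ vanishes on $J_{a,b}$, takes nonnegative integer values on monomials, and equals one on $\prod_ky_k^{\deg p_k-1}$.*

*Proof.* The product $\prod_{i<k}(1-y_i/y_k)^{-b}$ is a power series in the ratios $y_i/y_{i+1}$. It has nonnegative integer coefficients and constant term one. This proves the last two claims.

For the first, let $F$ be a multiple of $p_k$, and cancel that factor. Take constant terms successively in $y_n,\dots,y_{k+1}$. Each step leaves a polynomial in the remaining variables times the remaining factors. The result is $y_k$ times a polynomial times factors not involving $y_k$. Its constant term in $y_k$ is zero. □

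*Proof of Theorem 5.* Assume (i). Take the sketches from Theorem 3 and put $\tau=\rho_0/(1+\rho(f))$. The open sets on which $S_i\Delta_\tau\mathsf H$ has rank $r$ cover $\mathcal T_r$, and (2) proves (ii). Statement (ii) implies (iii) by (1), with $W=(\alpha A_u)_u$.

To prove that (iii) implies (i), use the test family with $I_0=\emptyset$ and $r$ singleton blocks. Let $X_j$ be the quotient of the first $j$ spheres by the first $j$ factors of $T$. For $i\le j$, it carries an associated line bundle $L_i$, in which each representative $\zeta$ determines a unit vector $l_i$. The action of $g$ multiplies $l_i$ by $g_i$, and it multiplies $(B_x)_{ij}$ by $\bar g_ig_j$. Hence it multiplies the unit vector
$$\Big(\beta e_j,\ \big((B_x)_{ij}\,l_i\big)_{x\ge1,\,i<j}\Big)\ \in\ N_j:=\mathbb C^q\oplus\bigoplus_{i<j}L_i^{\oplus(s-1)}$$
by $g_j$. Thus $X_j$ is the projective bundle of $N_j$ over $X_{j-1}$, with tautological line $L_j$. The assignment $l_j\mapsto Pe_j$ identifies $\bigoplus_jL_j$ with $\mathcal E$.

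Put $y_j=-c_1(L_j)$. The projective bundle theorem and the Whitney formula give
$$H^*(X;\mathbb Z)=\mathbb Z[y_1,\dots,y_r]/J_{q,s-1},\qquad c(\mathcal E)^{-1}=\prod_j(1-y_j)^{-1}=\sum_{j\ge0}h_j,\tag{3}$$
where $h_j$ is the sum of all monomials of degree $j$.

Pull the cover in (iii) back to open sets $U_i\subset X$. Over $U_i$, the bundle $\mathcal E$ has a complement of rank $d_i-r$ in a trivial bundle. That complement has total Chern class $\sum_jh_j$, so $h_{d_i-r+1}$ vanishes on $U_i$ and lifts to $H^*(X,U_i)$. The product $\prod_ih_{d_i-r+1}$ then lifts to $H^*(X,\bigcup_iU_i)=0$. Hence it lies in $J_{q,s-1}$.

Suppose its degree $e=\sum_i(d_i-r+1)$ is at most $D$. Then $h_{D-e}\prod_ih_{d_i-r+1}$ lies in $J_{q,s-1}$ and contains every monomial of degree $D$ with a positive coefficient. Since $\sum_j(\deg p_j-1)=D$, Lemma 12 makes $\lambda_{q,s-1}$ both zero and positive on it. This contradiction proves (i). □

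## C PROOFS FOR REAL TARGETS

### C.1 BOUNDS FROM PARITY

*Proof of Proposition 6.* (i) Use singleton blocks. The derivation of (3) holds with Stiefel–Whitney classes and coefficients in $\mathbb F_2$. For $s=1$ the ring is $\mathbb F_2[y]/(y_1^q,\dots,y_r^q)$, where $h_D=\prod_jy_j^{q-1}\neq0$. A complement of $\mathcal E$ therefore has rank at least $D$.

(ii) Use two blocks, with $|I_0|=a=\lfloor r/2\rfloor$ and $|I_1|=b=\lceil r/2\rceil$. Then $X=\mathbb{RP}^{e-1}$, where $e=qb+(s-1)ab$. The first $a$ columns of $P$ and its last column span a subbundle $\mathbb R^a\oplus L$, with $L$ tautological. A complement of this subbundle in $\mathbb R^d$ has total class $(1+y)^{-1}$, which is nonzero in degree $e-1$. Thus $d\ge a+e$, which is the stated bound.

(iii) The lower bound follows from (ii). For the upper bound, let $S$ retain the $s+1$ coordinates of words of length at most one. On the words of length two, let it act as the multiplication $\mathbb R^s\otimes\mathbb R^s\to\mathbb R^s$ of the complex numbers, quaternions or octonions.

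For a pair in $\mathcal N$, the length-two coordinates of $Pz$ are $\beta_1(B_x)_{12}(B_{x'})_{23}z_3$. They form a decomposable tensor. The algebra has no zero divisors, so $SPz=0$ implies $Pz=0$ and then $z=0$. Lemma 10 and formula (2) give width $2s+1$. □

### C.2 A BORSUK–ULAM THEOREM FOR PRODUCTS OF SPHERES

Let $G=\{\pm1\}^n$. Let $\chi_1,\dots,\chi_n$ be its coordinate characters, viewed as complex lines, and let $\chi_0$ be trivial. For $\mu\ge1$, put $V_k=\bigoplus_{0\le i<k}(\chi_i\chi_k)^{\oplus\mu}$. Write $\mathbb S(V)$ for the unit sphere of $V$.

**Proposition 13.** *There is a constant $C_n'$ such that, if a continuous $G$-equivariant map $\prod_{k=1}^n\mathbb S(V_k)\to\mathbb S(\chi_n^{\oplus d})$ exists, then*
$$d\ge\mu\binom{n+1}2-C'_n\log(2\mu).$$

The proof uses three published results. Let $\mathbb W$ be the ring of Witt vectors of $\overline{\mathbb F}_2$. It is a complete discrete valuation ring with uniformizer $2$.

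**(F1)** (See Hopkins et al., 2000, Section 5.) Morava $E$-theory of height $n$ at the prime $2$ is a complex-oriented, 2-periodic cohomology theory with $E^0=\mathbb W[[u_1,\dots,u_{n-1}]]$. One has $E^1(BG)=0$ and
$$\mathcal R:=E^0(BG)=E^0[[y_1,\dots,y_n]]/([2](y_1),\dots,[2](y_n)).$$
Here $y_k$ is the Euler class of $\chi_k$, and $[2]$ is doubling in the formal group of $E$. The ring $\mathcal R$ is finite and free over $E^0$.

**(F2)** (Drinfeld, 1974, Proposition 4.3.) The ring $\mathcal D$ of full level-2 structures on this formal group is a quotient of $\mathcal R$ that is finite and flat over $E^0$. It is a complete regular local ring of dimension $n$, with residue field $\overline{\mathbb F}_2$ and maximal ideal $(y_1,\dots,y_n)$.

**(F3)** (Morris's identity, in the form given by Zeilberger, 1999.) For integers $a,\gamma\ge1$ and $b\ge0$, with expansion in $y_i$ and in $y_i/y_j$ for $i<j$,
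$$\operatorname{CT}\prod_{i=1}^k\frac1{(1-y_i)^ay_i^b}\prod_{i<j}\frac1{(y_j-y_i)^{2\gamma}}=\frac1{k!}\prod_{j=0}^{k-1}\frac{(a+b+(k-1+j)\gamma-1)!\,(\gamma-1)!}{(a+j\gamma-1)!\,((j+1)\gamma-1)!\,(b+j\gamma)!}.$$

Write $J_\mu=J_{\mu,\mu}$ and $\lambda_\mu=\lambda_{\mu,\mu}$, extending coefficients to $\mathbb W$ when needed. Let $p_1,\dots,p_n$ be the generators of $J_\mu$, and put $D_\mu=\mu\binom{n+1}2-n$.

**Lemma 14 (Small 2-adic valuation).** *For even $\mu\ge2$, the integer $\lambda_\mu(y_n^{D_\mu})$ has 2-adic valuation at most $3n\log_2(2n\mu)$.*

*Proof.* The expression inside the constant term is homogeneous of degree zero, so we may set $y_n=1$. This gives (F3) with $k=n-1$, $a=\mu$, $b=\mu-1$ and $\gamma=\mu/2$.

In the product on the right, the sum of the numerator arguments minus the sum of the denominator arguments is $\sum_j(k-1-2j)\gamma=0$. By Legendre's formula, the valuation of $z!$ is $z$ minus the binary digit sum of $z$. The valuation of the product is therefore at most the total digit sum of its $3k$ denominator arguments. Each of these arguments is at most $n\mu$. □

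**Lemma 15 (Ideal membership).** *There is a nonzero $\phi\in\mathcal D$, depending only on $n$, such that the existence of the map in Proposition 13 implies $\phi y_n^d\in(p_1,\dots,p_n)\mathcal D$.*

*Proof.* The ring $\mathcal R$ represents a finite flat group scheme of 2-power order, which is étale once $2$ is inverted. Since $\mathcal R$ is free over $E^0$, it is reduced. The kernel $\mathfrak p$ of $\mathcal R\to\mathcal D$ is a minimal prime, because $\mathcal D$ is a domain of the same dimension as $\mathcal R$. Choose $\Theta\notin\mathfrak p$ lying in all other minimal primes. Then $\Theta\mathfrak p=0$.

A difference in a formal group law is a unit times the ordinary difference. Hence the Euler class of $V_k$ is a unit times $p_k$. A prime of $\mathcal D$ containing all the $p_k$ contains $y_1$, then $y_2$, and so on. Thus $p_1,\dots,p_n$ is a system of parameters in a regular local ring, and therefore a regular sequence.

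Let $Y_k=EG\times_G\prod_{i\le k}\mathbb S(V_i)$ and $M_k=E^0(Y_k)\oplus E^1(Y_k)$. Let $\eta_k:\mathcal R\to M_k$ be the pullback, and let $\mathfrak a_k=(p_1,\dots,p_k)\mathcal R$. Then $\mathfrak a_k\subset\ker\eta_k$. The Gysin sequence of the sphere bundle $Y_k\to Y_{k-1}$ gives an exact sequence of $\mathcal R$-modules
$$0\to M_{k-1}/p_kM_{k-1}\to M_k\to\{z\in M_{k-1}:p_kz=0\}\to0.\tag{4}$$
Define $t_0=0$ and $t_k=3t_{k-1}+1$. We claim that
$$\Theta^{t_k}\ker\eta_k\subset\mathfrak a_k,\qquad\Theta^{t_k}M_k\subset\eta_k(\mathcal R).$$
Both inclusions hold for $k=0$ by (F1). Assume them for $k-1$, and write $t=t_{k-1}$.

For the first inclusion, let $\eta_k(a)=0$. By (4), $\eta_{k-1}(a)=p_kz$ for some $z$. Write $\Theta^tz=\eta_{k-1}(a')$. Then $\Theta^ta-p_ka'\in\ker\eta_{k-1}$, so $\Theta^{2t}a\in\mathfrak a_k$.

For the second, let $z\in M_{k-1}$ satisfy $p_kz=0$, and write $\Theta^tz=\eta_{k-1}(a)$. Then $\Theta^tp_ka\in\mathfrak a_{k-1}$. Regularity in $\mathcal D$ gives $\Theta^ta\in\mathfrak a_{k-1}+\mathfrak p$. Hence $\Theta^{t+1}a\in\mathfrak a_{k-1}$, and $\Theta^{2t+1}z=0$. By (4), $\Theta^{2t+1}M_k$ lies in the image of $M_{k-1}$. Therefore $\Theta^{3t+1}M_k\subset\eta_k(\mathcal R)$, which proves the claim.

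The equivariant map gives a nowhere vanishing section of $\chi_n^{\oplus d}$ over $Y_n$. Thus $y_n^d\in\ker\eta_n$. Take $\phi$ to be the image of $\Theta^{t_n}$ in $\mathcal D$. □

*Proof of Proposition 13.* By (F2), every element of $\mathcal D$ is a power series in $y$ whose coefficients are zero or units of $\mathbb W$. Represent $2$ and $\phi$ by such series, denoted $\theta$ and $\phi$. Both are nonzero; for $\theta$ this follows from flatness. Their lowest degrees $e\ge1$ and $e'\ge0$ depend only on $n$. The ring $\mathbb W[[y]]/(2-\theta)$ is a regular local domain of dimension $n$ that maps onto $\mathcal D$, so it equals $\mathcal D$.

Each $p_k$ is homogeneous and monic in $y_k$. Hence $Q=\mathbb W[y]/J_\mu$ is a graded ring that is free of finite rank over $\mathbb W$. Lemma 15 gives $\phi y_n^d=(2-\theta)F$ for some $F\in Q$. Since $\theta$ is nilpotent in $Q$,
$$F=y_n^d\sum_{j\ge0}2^{-j-1}\phi\,\theta^j\qquad\text{in }Q[1/2].$$

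Set $h=\lceil3n\log_2(2n\mu)\rceil$ and $i=e'+eh$, and compare components of degree $d+i$. Only the terms with $j\le h$ contribute. We obtain
$$y_n^dU\in J_\mu+2^{h+1}\mathbb W[y],\qquad U=\sum_{j\le h}2^{h-j}(\phi\theta^j)_i,\tag{5}$$
where the subscript denotes the homogeneous component. Modulo $2$, the polynomial $U$ equals $\phi_{e'}\theta_e^h\ne0$. So $U$ has a unit coefficient $U_\nu$ at some multi-index $\nu$ with $|\nu|=i$.

Since $i=O_n(\log2\mu)$, the proposition is immediate if $\mu<i+2$. Otherwise, let $\mu'\ge2$ be the largest even integer not exceeding $\mu-i$. Write $\partial^{[\nu]}=\partial^\nu/\nu!$ for the Hasse derivative, and consider
$$\mathcal H=y_n^{d+i}\,\partial^{[\nu]}\,y_n^{-d}=\sum_{j=0}^{\nu_n}\binom{-d}{j}y_n^{i-j}\,\partial^{[(\nu_1,\dots,\nu_{n-1},\nu_n-j)]} .$$
This operator preserves $\mathbb W[y]$ and has order at most $i$. The generators of $J_\mu$ are $\mu$th powers, so the Leibniz rule gives $\mathcal H(J_\mu)\subset J_{\mu-i}\subset J_{\mu'}$. Also $\mathcal H(y_n^dU)=U_\nu y_n^{d+i}$. Applying $\mathcal H$ to (5) yields
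$$y_n^{d+i}\in J_{\mu'}+2^{h+1}\mathbb W[y].$$

If $d+i\le D_{\mu'}$, multiply by $y_n^{D_{\mu'}-d-i}$ and apply $\lambda_{\mu'}$. By Lemma 12, $2^{h+1}$ divides $\lambda_{\mu'}(y_n^{D_{\mu'}})$, which contradicts Lemma 14. Hence
$$d>D_{\mu'}-i=\mu\binom{n+1}2-O_n(\log2\mu).\qquad\square$$

### C.3 THE ASYMPTOTIC WIDTH

*Proof of Theorem 7.* Put $\ell=\lfloor r/(n+1)\rfloor$ and $\mu=\lfloor(s-1)\ell^2/2\rfloor$. The case $\mu=0$ is absorbed by $C_n$. Use the real test family with $|I_1|=\dots=|I_n|=\ell$ and $|I_0|\ge\ell$, so that $T=G$.

For each $0\le i<k$, the vector $\zeta_k$ has at least $2\mu$ real coordinates on which $G$ acts by $\chi_i\chi_k$. Thus $M$ contains $\prod_k\mathbb S(V_k)$ equivariantly.

Let $W$ be a nowhere degenerate state map of width $d$. Then $\zeta\mapsto W(f_\zeta)^\top Pe_r$ never vanishes, and it transforms by $\chi_n$. Normalize it and embed $\mathbb R^d$ in $\mathbb C^{\lceil d/2\rceil}$. Proposition 13 gives
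$$d\ge2\mu\binom{n+1}2-2C_n'\log(2\mu)-1\ge\binom{n+1}2(s-1)\ell^2-C_n\log(sr).$$

For fixed $r$, take $n=r-1$ to obtain $\mathrm w_{\mathbb R}\ge(s-1)\binom r2-O(\log s)$. If $r\to\infty$, the bound gives $\liminf\mathrm w_{\mathbb R}/(r+D)\ge n/(n+1)$ for every $n$, uniformly in $s\ge2$. Every sequence with $r+s\to\infty$ has a subsequence of one of these two kinds. Corollary 4 supplies the upper bound. □

## D PROOFS FOR THE TRAINING CONSEQUENCES

*Proof of Corollary 8.* Part (i) follows from Definition 2 and (1). For (ii), the sets $\{f\in\mathcal K:\ell_t(f)\ge\varepsilon_0\}$ are compact, nested, and nonempty by (i). Their intersection is nonempty. □

*Proof of Theorem 9.* (i) Let $b=\lfloor r/12\rfloor$ and $k=\lceil\log_sb\rceil$. Let $\mathcal B$ consist of the first $b$ words of length $k$ in lexicographic order. These words have $\sum_{j=0}^k\lceil b/s^j\rceil\le2b+k\le3b$ distinct prefixes. Put $\mathcal U=\{uxv:u\in\mathcal B,\ x\in\mathcal A,\ v^{\rm rev}\in\mathcal B\}$, which has $sb^2=N$ elements.

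Regard $\xi$ as a sequence function supported on $\mathcal U$. Its nonzero Hankel entries are covered by $3b$ rows and $3b$ columns, so its rank is at most $6b$. Each Hankel row of $f_\xi$ is either a row of $\xi$ concatenated with $\xi$, or a multiple of a row of $\xi$. Hence $f_\xi$ has rank at most $12b\le r$.

(ii) Since $f_{-\xi}=f_\xi$, the map $a(\xi)=W^\top\xi$ is odd and has mean zero. Its derivative sends $\eta$ to $W^\top\eta+(\partial_\eta W)^\top\xi$ and has rank at most $d$. The Poincaré inequality on the sphere gives
$$\mathbb E\|a\|^2\le\frac{\mathbb E\|\nabla a\|_{\rm F}^2}{N-1}\le\frac{d\,\Lambda_W^2}{N-1}.$$
The same bound holds for $C\xi$, with $\Lambda_C$ in place of $\Lambda_W$. Now apply Cauchy–Schwarz to $\|\xi\xi^\top-WC\|_{\rm op}\ge1-\langle W^\top\xi,C\xi\rangle$.

(iii) Let $\Pi$ consist of the first $d$ columns of $I_N$, and take $W=C^\top=\sqrt{N/d}\,\xi\xi^\top\Pi$. Both $\|W\|_{\rm op}$ and $\|\partial_\eta W\|_{\rm op}$ are at most $\sqrt{N/d}$. The error is $\big|1-\tfrac Nd\|\Pi^\top\xi\|^2\big|$, whose second moment is $\frac{2(N-d)}{d(N+2)}\le\frac2d$. □
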